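\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Poi}{\operatorname{Poi}}

\begin{document}
\title{Minimax error of generative adversarial networks\\ with an arbitrary discriminator class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalization error of a generative adversarial network (GAN) compares the optimal empirical value of its objective with the optimal population value. It is usually bounded by uniform convergence over the discriminator class. We show that this bound is optimal for every bounded class, among all estimators. Let $R_n$ be the worst-case Rademacher complexity of the class. Over the worst generator model, the minimax error in estimating the optimal neural network distance from $n$ observations equals $R_n$ up to an absolute constant. For a single known generator, that is, for the estimation of an arbitrary integral probability metric, the minimax error is at least a constant times $R_n/(\log n)^{3/2}$. We construct classes for which this factor is attained. The first result rests on the majorizing measure theorem and hypercontractivity. The second rests on an invariance principle for norms that can be estimated accurately.
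\end{abstract}

\textbf{Keywords:} discriminator, GAN, integral probability metric, majorizing measure, minimax lower bound, Rademacher complexity.

\section{Introduction}

A generative adversarial network (GAN) (Goodfellow et al.\ 2014; Arjovsky, Chintala and Bottou 2017) fits a generator by making its output hard for a class of discriminators to tell from the data. The optimal value of the objective measures how well the generator class can describe the data. This paper determines how accurately that value can be known from a sample.

Let $\cF$ be the discriminator class and $\nu$ the target distribution. Let $g_\theta^\mu$, $\theta\in\Theta$, be the distribution of $g_\theta(Z)$ for a latent variable $Z\sim\mu$. With a measuring function $\phi$, the objective is (see Arora et al.\ 2017)
\begin{equation}\label{obj}
d_{\cF,\phi}(\rho,\nu)=\sup_{f\in\cF}\Big|\int\phi(1-f)\,d\rho+\int\phi(f)\,d\nu\Big|-2\phi(1/2),\qquad \rho=g_\theta^\mu .
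\end{equation}
For $\phi(x)=x$ and $\cF=-\cF$ it becomes the neural network distance, or integral probability metric,
\begin{equation}\label{ipm}
d_{\cF}(\rho,\nu)=\sup_{f\in\cF}\Big|\int f\,d\rho-\int f\,d\nu\Big| .
\end{equation}
Let $\hat\nu_n$ and $\hat\mu_m$ be the empirical distributions of $n$ observations and $m$ latent samples. Hasan and Sang (2023) defined the generalization error as
\begin{equation}\label{err}
\Big|\inf_{\theta\in\Theta}d_{\cF,\phi}(g_\theta^{\hat\mu_m},\hat\nu_n)-\inf_{\theta\in\Theta}d_{\cF,\phi}(g_\theta^{\mu},\nu)\Big| .
\end{equation}
They bounded it almost surely for networks of finite VC dimension, and asked for a lower bound that would decide optimality.

Their bound replaces the error by the supremum of an empirical process. So do the related bounds of Arora et al.\ (2017), Zhang et al.\ (2018), Ji, Zhou and Liang (2021) and Birrell (2024). However, \eqref{err} is the error in estimating one real number, and a functional can be much easier to estimate than the distribution on which it depends. It is therefore not clear that the complexity of $\cF$ has to appear.

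Lower bounds are known for particular classes and a single generator. Two-point arguments give the order $n^{-1/2}$ for kernel distances (Tolstikhin, Sriperumbudur and Sch\"olkopf 2016) and for norm-bounded networks (Ji and Liang 2018). For Besov classes (Liang 2019) and for the Wasserstein distance (Niles-Weed and Rigollet 2022), estimating the distance is as hard as estimating the distribution, up to logarithms. For total variation a logarithmic gain does occur: the best estimator does with $n$ observations what the empirical distance does with $n\log n$ (Valiant and Valiant 2011; Jiao, Han and Weissman 2018). These proofs depend on the structure of the class at hand. To our knowledge, no such comparison is known for a general class, or for the optimal value in \eqref{err}.

We give three results, the first two of which hold for every bounded class. First, for the optimal value over a generator model, the Rademacher complexity is the minimax error up to an absolute constant. Second, for a single generator, no estimator improves on it by more than a factor $(\log n)^{3/2}$. Third, that factor is attained. Thus the largest possible gain exceeds the factor $(\log n)^{1/2}$ familiar from total variation, and it disappears entirely once the infimum over generators is taken.

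Several ideas come from earlier work. Least favorable functionals were constructed in Gaussian models by Nemirovski (2000) and Koltchinskii and Zhilova (2021). Hiding a random subfamily in noise is the soft covering idea of Wyner (1975), which we apply at all levels of a majorizing measure. Indistinguishable mixtures, and estimators based on approximating a nonsmooth functional, go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Wu and Yang (2016). That method relies on the functional being a sum over coordinates. A general norm has no such form, and we use instead a chain of mixtures that moves variance from small jumps to large ones.

Section \ref{mains} states the results and Section \ref{proofs} proves them. Section \ref{exten} treats general measuring functions and compares our bounds with existing ones. Section \ref{conc} concludes.

\section{Main results}\label{mains}

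Let $\cF$ be a uniformly bounded class of measurable functions on a domain $\chi$, not all constant. To avoid measurability questions, assume that each member is a pointwise limit of a sequence from a fixed countable subclass. Fix $x_0\in\chi$. Subtracting constants does not change \eqref{ipm}, so we assume $f(x_0)=0$ for all $f\in\cF$. Put $B=\sup_{f,x}|f(x)|$. For a finite signed measure $\xi$ write $\|\xi\|=\sup_{f\in\cF}|\int f\,d\xi|$. The worst-case Rademacher complexity is
\[
R_n=R_n(\cF)=\sup_{x_1,\dots,x_n\in\chi}\E\Big\|\frac1n\sum_{i=1}^n\sigma_i\delta_{x_i}\Big\|,
\]
where the $\sigma_i$ are independent uniform signs. The letters $c,C$ denote positive absolute constants that may change from line to line.

A generator model is a nonempty countable set $\cQ$ of distributions on $\chi$, such as $\{g_\theta^\mu\}$ with $\theta$ in a countable dense subset of $\Theta$. Its optimal value and its minimax error are
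\[
V_\cQ(\nu)=\inf_{\rho\in\cQ}d_\cF(\rho,\nu),\qquad
M_n(\cF,\cQ)=\inf_{\hat V}\sup_{\nu}\E\big|\hat V(X_1,\dots,X_n)-V_\cQ(\nu)\big| .
\]
Here the $X_i$ are independent with law $\nu$, and $\nu$ ranges over all distributions on $\chi$. The estimator knows $\cF$ and $\cQ$ and may be randomized. A lower bound on $M_n(\cF,\cQ)$ therefore applies to the empirical optimal value for every $m$. Finally, let
\[
M_n^*(\cF)=\sup_{\cQ}M_n(\cF,\cQ),\qquad M_n^1(\cF)=\sup_\rho M_n(\cF,\{\rho\}).
\]

\begin{theorem}\label{T1}
For every class $\cF$ and every $n\ge1$,
\[
c\,R_n(\cF)\le M_n^*(\cF)\le 2R_n(\cF).
\]
The empirical value $V_\cQ(\hat\nu_n)$ achieves the upper bound. The lower bound holds for a finite model whose members have at most $Cn$ atoms.
\end{theorem}

\begin{theorem}\label{T2}
For every class $\cF$, every $n\ge1$, and all integers $1\le\ell\le k$ with $k\le n\log(ek)$,
\begin{equation}\label{master}
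\sqrt k\,R_k\le C\sqrt\ell\,R_\ell+C\log(ek/\ell)\sqrt{n\log(ek)}\;M_n^1(\cF).
\end{equation}
In particular,
\begin{equation}\label{three}
M_n^1(\cF)\ge c\max_{k\le n}\sqrt{\frac kn}\,\frac{R_k}{\log^{3/2}(ek)}\ge \frac{c\,R_n}{\log^{3/2}(en)} .
\end{equation}
\end{theorem}

\begin{theorem}\label{T3}
For every $n\ge1$ there is a class $\cF$ on a set of $n+1$ points such that
\[
M_n^1(\cF)\le \frac{C\,R_n(\cF)}{\log^{3/2}(en)} .
\]
\end{theorem}

\begin{remark}
The lower bounds use only finitely supported generator distributions. Suppose that $\chi$ is a convex subset of a Euclidean space and $Z$ is uniform on $[0,1]$. A distribution with $r$ atoms is then a total variation limit of laws $g(Z)$, where $g$ is a ReLU network with biases and one hidden layer of $2r$ units. So the lower bounds hold for network generators. The hard model depends on $\cF$ and $n$. Some choice of model is necessary, since $V_\cQ\equiv0$ for a model that can fit every target.
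\end{remark}

\section{Proof}\label{proofs}

We begin with some elementary facts. Write $S(k)=kR_k$, $S(0)=0$ and $\Gamma_k=\sqrt k\,R_k$.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] If $k\le n$, then $R_n\le R_k$ and $\Gamma_k\le2\Gamma_n$.
\item[(ii)] Let $(y_i,x_i)$ be a finite random family in $\R\times\chi$. Suppose that, given the family $(|y_i|,x_i)$, the signs of the $y_i$ are independent and uniform. Put $J_u=\#\{i:|y_i|>u\}$. Then for every $\ell\ge1$,
\[
\E\Big\|\sum_iy_i\delta_{x_i}\Big\|\le\Gamma_\ell\int_0^\infty\Big(2\sqrt{\E J_u}+\frac{\E J_u}{\sqrt\ell}\Big)du .
\]
\item[(iii)] $M_n(\cF,\{\delta_{x_0}\})\ge cB/\sqrt n$.
\item[(iv)] Suppose that two priors on $\nu$ give laws of the sample within total variation $1/10$. Suppose that a functional is at most $a$ with probability at least $9/10$ under the first, and at least $a+2\Delta$ with probability at least $9/10$ under the second. Then its minimax error is at least $\Delta/3$.
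\end{itemize}
\end{lemma}

\begin{proof}
(i) Averaging over the $k$-subsets of $n$ points gives $R_n\le R_k$. By Jensen's inequality $S$ is nondecreasing. Repeat each of $k$ points $l=\lfloor n/k\rfloor$ times. Jensen's and Khintchine's inequalities give
\[
S(n)\ge S(kl)\ge \E|\sigma_1+\dots+\sigma_l|\,S(k)\ge\sqrt{l/2}\,S(k)\ge\tfrac12\sqrt{n/k}\,S(k).
\]
(ii) Writing $|y_i|=\int_0^\infty 1\{|y_i|>u\}du$ bounds the left side by $\int_0^\infty \E S(J_u)\,du$. By (i), $S(j)\le\Gamma_\ell(2\sqrt j+j/\sqrt\ell)$ for all $j$. Now use Jensen's inequality.

(iii) For $\nu=p\delta_x+(1-p)\delta_{x_0}$ the distance is $p\|\delta_x\|$, and a Bernoulli parameter has minimax error at least $c/\sqrt n$.

(iv) The probability of $\hat V\ge a+\Delta$ under the first prior and that of $\hat V<a+\Delta$ under the second sum to at least $9/10$. Hence the two probabilities of an error of size at least $\Delta$ sum to at least $7/10$.
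\end{proof}

\subsection{Majorizing measures and a hidden subfamily}

We use two classical results. For a finite $T\subset\R^N$, let
\[
\gamma_2(T)=\inf\ \max_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(t).
\]
The infimum is over increasing sequences of partitions $\mathcal A_j$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, and $A_j(t)$ is the cell containing $t$. Let $W(T)=\E\max_{t\in T}\langle t,\zeta\rangle$ for a standard Gaussian vector $\zeta$. The majorizing measure theorem and the generic chaining bound (Talagrand 2014, Chapter 2) give
\begin{equation}\label{mm}
\gamma_2(T)\le CW(T),\qquad \E\max_{t\in T}|\langle t,\sigma\rangle|\le \max_{t\in T}\|t\|_2+C\gamma_2(T).
\end{equation}
For a function $h$ on $\{-1,1\}^N$ with Walsh coefficients $\hat h(U)$, Bonami's hypercontractive inequality (O'Donnell 2014, Chapter 9) gives
\begin{equation}\label{bonami}
\sum_U\varepsilon^{|U|}\hat h(U)^2\le\big(\E|h(\sigma)|^{1+\varepsilon}\big)^{2/(1+\varepsilon)},\qquad 0\le\varepsilon\le1 .
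\end{equation}

Let $I_1,\dots,I_n$ be independent uniform indices in $\{1,\dots,N\}$, independent of $\sigma$. Put $Y=(I_l,\sigma_{I_l})_{l\le n}$. The next lemma finds a subfamily of small width in which a maximizer can be planted without this being visible from $Y$.

\begin{lemma}\label{hide}
There is an absolute constant $C_0$ with the following property. Let $N=2^Jn$ with $J\ge1$, and let $T\subset[-B,B]^N$ be finite. Suppose that
\[
b:=\E\max_{t\in T}\langle t,\sigma\rangle\ge C_0\big(2^{-J/2}W(T)+B\sqrt N\big).
\]
Then there are $T'\subset T$ and a distribution $\pi$ on $\{-1,1\}^N$ such that
\begin{itemize}
\item[(a)] the laws of $Y$ for $\sigma\sim\pi$ and for uniform $\sigma$ are within total variation $1/10$;
\item[(b)] for $\sigma\sim\pi$, $\max_{t\in T'}\langle t,\sigma\rangle\ge b/2$ with probability at least $9/10$;
\item[(c)] for uniform $\sigma$, $\max_{t\in T'}|\langle t,\sigma\rangle|\le b/10$ with probability at least $9/10$.
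\end{itemize}
\end{lemma}

\begin{proof}
Put $\varepsilon=2^{-J}$. By \eqref{mm}, choose partitions $\mathcal A_j$ as above, eventually into singletons, with
\[
\max_t\sum_j2^{j/2}\operatorname{diam}A_j(t)\le CW(T).
\]
Fix a maximizer $t(\sigma)\in T$ for each $\sigma$. For a cell $A$, let $p_A$ be the probability that $t(\sigma)\in A$ under the uniform law. If $p_A>0$, let $\pi_A$ be the uniform law conditioned on this event. Let $L_A$ be the likelihood ratio of $Y$ under $\pi_A$ with respect to uniform $\sigma$. All $L^2$ norms below refer to the latter law.

With $h=1\{t(\sigma)\in A\}/p_A$ we have
\[
L_A=\E[h\mid Y]=\sum_{U\subset\{I_1,\dots,I_n\}}\hat h(U)\prod_{i\in U}\sigma_i .
\]
A fixed $U$ is contained in $\{I_1,\dots,I_n\}$ with probability at most $\varepsilon^{|U|}$. So \eqref{bonami} gives $\|L_A\|_{L^2}^2\le p_A^{-2\varepsilon}$. By H\"older's inequality,
\begin{equation}\label{info}
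\sum_{A\in\mathcal A_{J+i}}p_A\|L_A\|_{L^2}^2\le|\mathcal A_{J+i}|^{2\varepsilon}\le2^{2^{i+1}},\qquad i\ge0 .
\end{equation}

Grow a random tree whose root, at level $-1$, has label $T$. A node at level $i-1$ with label $A$ has $2^{2^{i+4}}$ children. Their labels are drawn independently from the cells $A'\in\mathcal A_{J+i}$ inside $A$, with probabilities $p_{A'}/p_A$. Stop at a level where all cells are singletons. Let $T'$ be the union of the labels of the leaves, and let $\pi$ be the average of $\pi_A$ over the leaves.

Let $L_i$ be the average of $L_A$ over level $i$. This is an $L^2$-valued martingale with $L_{-1}=1$. The labels at level $i$ are conditionally independent given the earlier levels, and each has marginal law $(p_A)$. Hence \eqref{info} shows that the final term $L$ satisfies
\[
\E\|L-1\|_{L^2}^2=\sum_i\E\|L_i-L_{i-1}\|_{L^2}^2\le\sum_{i\ge0}2^{2^{i+1}-2^{i+4}}<10^{-4}.
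\]
The total variation in (a) is at most $\|L-1\|_{L^2}/2$. So (a) fails with probability at most $1/400$.

The mean of the random measure $\pi$ is the uniform law. Under that law $\max_{t\in T}\langle t,\sigma\rangle$ has variance at most $NB^2$, by bounded differences. If $C_0\ge20$, it is below $b/2$ with probability at most $1/100$. Also $t(\sigma)\in T'$ on the support of $\pi$. By Markov's inequality, (b) fails with probability at most $1/10$. Fix a tree for which (a) and (b) hold.

Level $i$ has at most $2^{2^{i+5}}$ nodes, so $T'$ meets at most that many cells of $\mathcal A_{J+i}$. Partition $T'$ trivially at stages $0,\dots,4$, and by the trace of $\mathcal A_{J+i}$ at stage $i+5$. This gives
\[
\gamma_2(T')\le CB\sqrt N+C2^{-J/2}W(T).
\]
By \eqref{mm}, $\E\max_{t\in T'}|\langle t,\sigma\rangle|\le b/100$ if $C_0$ is large enough, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
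We have $|V_\cQ(\hat\nu_n)-V_\cQ(\nu)|\le\|\hat\nu_n-\nu\|$, whose mean is at most $2R_n$ by symmetrization.

For the lower bound let $N=2^Jn$. Choose $x_1,\dots,x_N$ and a finite $\cF_0\subset\cF$ such that
\[
T=\{\pm(f(x_i))_{i\le N}:f\in\cF_0\}
\]
has $b\ge S(N)/2$. Lemma \ref{basic}(ii), with Gaussian $y_i$ and $\ell=N$, gives $W(T)\le CS(N)$. So an absolute choice of $J$ ensures $C_02^{-J/2}W(T)\le S(N)/4$. If $\Gamma_N\le4C_0B$, then $R_n\le8C_0B/\sqrt n$ and Lemma \ref{basic}(iii) finishes the proof. Otherwise Lemma \ref{hide} applies. Define
\begin{equation}\label{nusigma}
\nu_\sigma=\frac1N\sum_{i=1}^N\Big(\frac{1+\sigma_i}2\delta_{x_i}+\frac{1-\sigma_i}2\delta_{x_0}\Big),
\qquad \cQ=\Big\{\nu_\sigma:\max_{t\in T'}|\langle t,\sigma\rangle|\le \frac b{10}\Big\}.
\end{equation}
A sample of size $n$ from $\nu_\sigma$ is a function of $Y$. Also $d_\cF(\nu_\sigma,\nu_{\sigma'})\ge\langle t,\sigma-\sigma'\rangle/(2N)$ for $t\in T$. Thus $V_\cQ(\nu_\sigma)=0$ on the event in (c), and $V_\cQ(\nu_\sigma)\ge b/(5N)$ on the event in (b). Parts (iv) and (i) of Lemma \ref{basic} give
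\[
M_n(\cF,\cQ)\ge \frac b{30N}\ge\frac{R_N}{60}\ge\frac{2^{-J/2}R_n}{120}.\qedhere
\]
\end{proof}

\subsection{A difference formula for Poisson mixtures}

The idea behind Theorem \ref{T2} is the following. If $\|\cdot\|$ can be estimated accurately, then the expected norm of a random sum changes little when its terms are made twice as large and four times as rare. Such a change is itself detectable from a sample. We first construct small corrections that conceal it.

\begin{lemma}\label{diff}
Let $K\ge4$ be real, let $L\ge2$ and $t\ge1$ be integers, and put $r=Lt$. There is a signed measure
\[
\eta_t=\sum_{w\in\Z,\ w\ge-r,\ w\ne0}c_t(w)\,\delta_{w(2r+w)},\qquad |c_t(w)|\le CL^{-4}t^{-2}|w|^{-10},
\]
with $\int y\,d\eta_t(y)=0$, such that $\kappa_t=t^{-2}(\delta_t+\delta_{-t})+\eta_t$ has the following property. For every $q\ge r^2$ and every $h:\{0,1,\dots\}\to[-1,1]$, the function $H(y)=\E h(\Poi((q+y)/K))$ satisfies
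\begin{equation}\label{second}
\Big|\int(H(y)-H(0))\,d\kappa_t(y)-H''(0)\Big|\le Ct^{-2}e^{-K/2}.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $h(j)$ by $\E h(j+\Poi((q-r^2)/K))$ reduces to $q=r^2$. Subtracting a constant, we may assume $H(0)=0$ and $|h|\le2$. The function
\[
G(z)=e^{-z^2/K}\sum_{j\ge0}h(j)\frac{(z^2/K)^j}{j!}
\]
is even and entire. It satisfies $H(y)=G(\sqrt{r^2+y})$ and $|G(z)|\le2\exp(2(\operatorname{Im}z)^2/K)$. Put
\[
\psi(z)=\Big(\frac{\sin(z/10)}{z/10}\Big)^{10},\qquad \varphi(z)=\psi(z)\frac{\sin\pi z}{\pi z},
\]
so that $|\psi(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-10}$. For complex $s$ with $|s-r|\le1$, the residue theorem on the strip $|\operatorname{Im}z|\le K/2$ gives
\begin{equation}\label{sampling}
G(s)-\sum_{a\in\Z}G(a)\varphi(s-a)=\frac{\sin\pi s}{2\pi i}\oint\frac{G(z)\psi(s-z)}{(z-s)\sin\pi z}\,dz .
\end{equation}
Here the vertical sides, taken at half-integers, contribute nothing in the limit. On the horizontal sides $|z-s|\ge1$ and $|\sin\pi z|\ge ce^{\pi K/2}$. Hence the right side has modulus at most $Ce^{(2-\pi)K/2}\le Ce^{-K/2}$.

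For $u$ holomorphic near the disc $|y|\le r$, define
\[
\mathcal Lu=u''(0)-t^{-2}\big(u(t)+u(-t)-2u(0)\big).
\]
This vanishes on cubic polynomials, so Cauchy's estimates give $|\mathcal Lu|\le4L^{-4}t^{-2}\sup_{|y|\le r}|u|$. The function $s(y)=\sqrt{r^2+y}$ is holomorphic near that disc, and $|s(y)-r|=|y|/|s(y)+r|\le1$ on it. Applying $\mathcal L$ to \eqref{sampling}, we obtain
\[
\Big|\mathcal LH-\sum_{a\in\Z}H(a^2-r^2)\,\mathcal L[\varphi(s(\cdot)-a)]\Big|\le Ct^{-2}e^{-K/2}.
\]
The terms $a=\pm r$ vanish. Let $c_t(w)$ be the sum of the coefficients with $|a|=r+w$. For these $a$ we have $|a-r|\ge|w|$, which gives the bound on $c_t(w)$. The last display is then \eqref{second}.

Finally, use \eqref{sampling} with $G(z)=z^2-r^2$ and let the height of the strip tend to infinity. The right side tends to zero. Applying $\mathcal L$ gives $\int y\,d\eta_t=\mathcal L[y]=0$.
\end{proof}

The measures $\kappa_t$ are signed, but a heavy-tailed average of them is positive. Let $U$ satisfy $\Pr(U>u)=u^{-1/2}$ for $u\ge1$. For $j\ge0$ put $t_j=\lfloor2^jU\rfloor$, and define measures on $\Z\setminus\{0\}$ by
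\[
a_j=\E\big[t_j^{-2}(\delta_{t_j}+\delta_{-t_j})\big],\qquad e_j=\E|\eta_{t_j}| .
\]
For integers $t\ge2^j$, $\Pr(t_j=t)$ lies between $2^{j/2}t^{-3/2}/6$ and $2^{j/2}t^{-3/2}/2$. So $a_j$ is symmetric, is carried by $|y|\ge2^j$, and satisfies $a_j(\{y\})\ge2^{j/2}|y|^{-7/2}/6$ there. Moreover,
\begin{equation}\label{aj}
\int y^2da_j=2,\qquad a_j(\Z)\ge c4^{-j},\qquad a_j(|y|>u)\le C4^{-j}\min\{1,(2^j/u)^{5/2}\}.
\end{equation}

\begin{lemma}\label{positive}
For a sufficiently large absolute constant $L$, we have $|\eta_t|(\Z)\le t^{-2}$ for all $t$, and
\[
e_j+e_{j+1}\le\tfrac14\min(a_j,a_{j+1})\qquad\text{for all }j\ge0.
\]
\end{lemma}

\begin{proof}
The first claim is immediate. If $y=w(2Lt+w)$ with $w\ge-Lt$ and $w\neq0$, then $Lt\le|y|\le3Ltw^2$. Thus $e_j$ is carried by $|y|\ge2^{j+1}$. Given $y$ and $w$, there is at most one such $t$. Therefore
\[
e_j(\{y\})\le C2^{j/2}L^{-4}\sum_{w\ne0}|w|^{-10}\Big(\frac{3Lw^2}{|y|}\Big)^{7/2}\le CL^{-1/2}\,2^{j/2}|y|^{-7/2}.
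\]
Compare this with the lower bounds on $a_j$ and $a_{j+1}$.
\end{proof}

\subsection{An invariance principle across scales}

Fix this $L$, and let $n,k,\ell$ be as in Theorem \ref{T2}. In this subsection
\[
K=4\log(ek),\qquad N=Kn\ge k,\qquad M=M_n^1(\cF).
\]
Define integers $0\le j_0\le j_1$ by $k\le N4^{-j_0}<4k$ and $\ell\le N4^{-j_1}<4\ell$. Put $\Lambda_j=N\,\E\kappa_{t_j}$. Lemmas \ref{diff} and \ref{positive} give
\begin{equation}\label{Lambda}
\tfrac34Na_j\le\Lambda_j\le\tfrac54Na_j,\qquad\int y\,d\Lambda_j=0 .
\end{equation}
Choose $x_1,\dots,x_k$ with $\E\|\sum_i\sigma_i\delta_{x_i}\|\ge S(k)/2$, and let $P=k^{-1}\sum_i\delta_{x_i}$. For a finite measure $\Lambda$ on $\Z\setminus\{0\}$, let $\xi_\Lambda=\sum y\delta_x$, where the sum is over the points $(y,x)$ of a Poisson process with intensity $\Lambda\otimes P$. Put $\Phi(\Lambda)=\E\|\xi_\Lambda\|$.

\begin{lemma}\label{ends}
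$\Phi(\Lambda_{j_0})\ge c\sqrt N\,\Gamma_k$ and $\Phi(\Lambda_{j_1})\le C\sqrt N\,\Gamma_\ell$.
\end{lemma}

\begin{proof}
By \eqref{Lambda}, $\xi_{\Lambda_{j_0}}$ is the sum of $\xi'=\xi_{3Na_{j_0}/4}$ and an independent centered term. So $\Phi(\Lambda_{j_0})\ge\E\|\xi'\|$. Now $\xi'=\sum_{i\le k}y_i\delta_{x_i}$ with independent, identically distributed, symmetric compound Poisson variables $y_i$. Their jump rate lies between two absolute constants by \eqref{aj}, and each jump has size at least $2^{j_0}$. The event of exactly one jump gives $\E|y_1|\ge c\sqrt{N/k}$. By Jensen's inequality, $\E\|\xi'\|\ge \E|y_1|\,S(k)/2\ge c\sqrt N\,\Gamma_k$.

Since $\xi_{\Lambda_{j_1}}$ is centered, subtracting an independent copy does not decrease its expected norm. The difference is a Poisson sum whose jump measure is symmetric and at most $\frac52Na_{j_1}$. By \eqref{aj}, it has $\E J_u\le C\ell\min\{1,(2^{j_1}/u)^{5/2}\}$. Lemma \ref{basic}(ii) gives $\Phi(\Lambda_{j_1})\le C2^{j_1}\sqrt\ell\,\Gamma_\ell\le C\sqrt N\,\Gamma_\ell$.
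\end{proof}

\begin{lemma}\label{step}
For every $j\ge j_0$, $|\Phi(\Lambda_j)-\Phi(\Lambda_{j+1})|\le CNM$.
\end{lemma}

\begin{proof}
\emph{Splitting the step.} Write $t=t_j$ and $t'=t_{j+1}\in\{2t,2t+1\}$, and put $q=(Lt')^2\le9L^2t^2$. With $\eta^\pm$ the positive and negative parts, define
\[
\alpha=t^{-2}(\delta_t+\delta_{-t})+\eta_t^++\eta_{t'}^-,\qquad
\alpha'=t'^{-2}(\delta_{t'}+\delta_{-t'})+\eta_{t'}^++\eta_t^- .
\]
These positive measures are carried by $[-q,\infty)$, have mass at most $4t^{-2}$, and satisfy $\alpha-\alpha'=\kappa_t-\kappa_{t'}$. Complete $t^2\alpha/4$ and $t^2\alpha'/4$ to probability measures $\bar\alpha$ and $\bar\alpha'$ by atoms at $0$. Apply \eqref{second} for $t$ and for $t'$. It shows that the two mixtures of $\Poi((q+y)/K)$, with $y\sim\bar\alpha$ and with $y\sim\bar\alpha'$, are within total variation $Ce^{-K/2}$.

Put $A=\frac N2\E\alpha$ and $A'=\frac N2\E\alpha'$. Lemma \ref{positive} gives $A\le\frac58Na_j\le\Lambda_j$, and likewise $A'\le\Lambda_{j+1}$. Also
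\[
(\Lambda_j-A)+A'=\tfrac12(\Lambda_j+\Lambda_{j+1})=(\Lambda_{j+1}-A')+A .
\]
It therefore suffices to bound $|\Phi(\Lambda^0+A)-\Phi(\Lambda^0+A')|$ when $\Lambda^0$ is either of the positive measures $\Lambda_j-A$ and $\Lambda_{j+1}-A'$.

\emph{Two scenarios.} Draw $\xi^0=\xi_{\Lambda^0}$. Independently, draw a Poisson process of sites $(t,t',x)$ with intensity
\[
2Nt^{-2}\Pr(t_j=t,\ t_{j+1}=t')\,P(dx).
\]
Call $\xi^0$ together with the sites the environment. It takes countably many values, and the expected number of sites is at most $2N4^{-j}\le8k$. Give each site an independent mark $y$, with law $\bar\alpha$ in the first scenario and $\bar\alpha'$ in the second. Then $\xi=\xi^0+\sum_{\rm sites}y\delta_x$ is distributed as $\xi_{\Lambda^0+A}$ in the first scenario and as $\xi_{\Lambda^0+A'}$ in the second.

Each of these jump measures is $\Lambda_j$, $\Lambda_{j+1}$ or their average. So it has first moment zero, second moment at most $3N$, and absolute first moment at most $3N2^{-j}\le6\sqrt{Nk}$. In both scenarios, therefore,
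\begin{equation}\label{moments}
\E\,\xi(\chi)^2\le3N,\qquad\E\|\xi\|^2\le CB^2Nk .
\end{equation}

\emph{An estimation problem.} The measure
\[
Q=2N\delta_{x_0}+|\xi^0|+\sum_{\rm sites}q\,\delta_x
\]
depends only on the environment, and $\E Q(\chi)\le(5+18L^2)N$. The measure $Q+\xi$ is positive, with mass at least $2N$. Let $\rho$ and $\nu$ be the normalizations of $Q$ and $Q+\xi$. Since $Q(\chi)(\nu-\rho)=\xi-\xi(\chi)\nu$, we have
\begin{equation}\label{normalize}
\big|Q(\chi)\,d_\cF(\rho,\nu)-\|\xi\|\big|\le B|\xi(\chi)| .
\end{equation}

Observe the environment and a Poisson process of intensity $(Q+\xi)/K$. Its total intensity is at least $2n$, so it has fewer than $n$ points with conditional probability at most $e^{-cn}$. In that case put $T=0$. Otherwise the first $n$ points, in a random order, form a sample from $\nu$. Apply to it an estimator $\hat d_\rho$ of $d_\cF(\rho,\cdot)$ with worst-case error at most $2M$, and put $T=Q(\chi)\hat d_\rho$. Finally, let $\bar T$ be $T$ clipped to $[0,\tau]$, where $\tau=Bk\sqrt N$.

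We have $\E(\|\xi\|-\tau)_+\le\E\|\xi\|^2/\tau$. So \eqref{moments} and \eqref{normalize} give, in both scenarios,
\begin{equation}\label{accuracy}
\E\big|\bar T-\|\xi\|\big|\le CN(M+Be^{-cn})+CB\sqrt N\le CNM .
\end{equation}
The last inequality uses Lemma \ref{basic}(iii) and $N\ge n$.

Given the environment, the observed process is the superposition of two independent parts. One consists of independent counts $\Poi((q+y)/K)$ at the sites. The other has the same law in both scenarios. Hence the two laws of $\bar T$ are within total variation $Cke^{-K/2}$, and the two means differ by at most
\[
C\tau ke^{-K/2}\le CB\sqrt N\le CNM .
\]
Together with \eqref{accuracy}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Sum Lemma \ref{step} over the at most $C\log(ek/\ell)$ values $j_0\le j<j_1$. With Lemma \ref{ends} this gives
\[
\sqrt N\,\Gamma_k\le C\sqrt N\,\Gamma_\ell+C\log(ek/\ell)\,NM ,
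\]
which is \eqref{master}. For \eqref{three}, take $\ell=1$ and use $\Gamma_1=B\le C\sqrt n\,M$.
\end{proof}

\subsection{An extremal discriminator class}

Since $M_n^1\le2R_n$, it suffices to prove Theorem \ref{T3} for large $n$. In this subsection $\delta=1/20$ and $k=n^{1-\delta}$. Define
\[
h_j(x)=2^{-j}\big(\sqrt{x^2+4^{-j}}-2^{-j}\big),\qquad\Psi=\sum_{j\ge1}jh_j .
\]
The function $\Psi$ is even, convex and $2$-Lipschitz, and vanishes only at $0$. Hence
\[
\|y\|_\Psi=k\inf\Big\{s>0:\sum_{i=1}^n\Psi(y_i/s)\le k\Big\}
\]
is a norm on $\R^n$, and $\|y\|_\Psi\le2\|y\|_1$. Let $\chi=\{0,1,\dots,n\}$ and $x_0=0$. Let $\cF$ be the unit ball of the dual norm, extended by $f(0)=0$. Then $d_\cF(\rho,\nu)=\|(\nu_i-\rho_i)_{1\le i\le n}\|_\Psi$.

Put $\omega(u)=u\log(e/u)$ for $0<u\le1$, $\omega(u)=1$ for $u\ge1$, and $\omega(0)=0$. This function is concave and nondecreasing. We have $h_j(x)\ge\frac13\min(x^2,2^{-j}|x|)$, $|h_j'|\le2^{-j}$ and $|h_j'''|\le3\cdot2^j$. Summing the first inequality gives
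\begin{equation}\label{lowerPsi}
\Psi(u)\ge c\,\omega(u)^2,\qquad u\ge0 .
\end{equation}
For $u>0$, separating the terms with $2^{-j}\le u$ from the others gives
\begin{equation}\label{split}
\Psi=\Psi_1+\Psi_2,\qquad|\Psi_1'|\le C\omega(u),\qquad|\Psi_2'''|\le C\omega(u)/u^2 .
\end{equation}
Every sign vector has norm $k/u$, where $\Psi(u)=k/n$. By \eqref{lowerPsi}, $u\le C\sqrt{k/n}/\log n$. Consequently
\begin{equation}\label{Rlarge}
R_n(\cF)\ge c\sqrt{k/n}\,\log n .
\end{equation}

Let $\Omega=\sqrt{\delta\log n}\ge1$. Fix a real even Schwartz function $\vartheta$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. The operator
\[
\mathcal Sg(\lambda)=\int g\big((\sqrt\lambda+x/\Omega)^2\big)\vartheta(x)\,dx
\]
leaves every polynomial unchanged.

\begin{lemma}\label{coordinate}
Let $\beta,s\in[1,n^{2\delta}]$ and $g(\lambda)=s\Psi((\lambda-\beta)/s)$. There is a function $\tilde g$ such that, for every $\lambda\ge1$ and $Y\sim\Poi(\lambda)$,
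\[
|\E\tilde g(Y)-g(\lambda)|\le C\frac{\sqrt{\lambda+\beta}}{\Omega}\sqrt{g(\lambda)/s},\qquad\operatorname{Var}\tilde g(Y)\le Cn^{7\delta}\lambda .
\]
\end{lemma}

\begin{proof}
Put $E=\mathcal Sg-g$ and $t=\sqrt{\lambda+\beta}/\Omega$. Fix $z$ between $\lambda$ and $\beta$. Use \eqref{split} with $u=t/s$, and expand the smooth part to second order at $z$. This shows that $g$ differs by a quadratic polynomial from a function $g_*$ with
\[
|g_*(z+\Delta)|\le C\omega(t/s)\big(|\Delta|+|\Delta|^3/t^2\big),\qquad
|g_*'(z+\Delta)|\le C\omega(t/s)\big(1+\Delta^2/t^2\big).
\]
We have $E=\mathcal Sg_*-g_*$. The point $(\sqrt z+x/\Omega)^2$ is within $Ct(1+x^2)$ of $z$, and its derivative in $z$ has modulus at most $1+|x|$. Hence $|E(z)|\le Ct\,\omega(t/s)$ and $|E'(z)|\le C\omega(t/s)$. By the concavity and monotonicity of $\omega$, and then \eqref{lowerPsi},
\begin{equation}\label{bias}
|E(\lambda)-E(\beta)|\le C\min(|\lambda-\beta|,t)\,\omega(t/s)\le Ct\,\omega(|\lambda-\beta|/s)\le Ct\sqrt{g(\lambda)/s}.
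\end{equation}

It remains to estimate $\mathcal Sg(\lambda)-E(\beta)$ without bias. Write $g(\lambda)=2(\lambda-\beta)-4s/9+g_0(\lambda)$. Then
\[
0\le g_0(\lambda)\le2\Big(\sqrt{(\lambda-\beta)^2+s^2}-(\lambda-\beta)\Big).
\]
So $G(x)=g_0(x^2)$ has integral at most $C(\beta+s)^{3/2}\le Cn^{3\delta}$. By Fourier inversion,
\begin{equation}\label{fourier}
\mathcal Sg(\lambda)=2(\lambda-\beta)-\frac{4s}9+\frac1{2\pi}\int_{-\Omega}^{\Omega}\hat G(u)\hat\vartheta(u/\Omega)\cos(u\sqrt\lambda)\,du .
\end{equation}
Let $H_l$ be the Hermite polynomials, with generating function $e^{2xz-z^2}=\sum_lH_l(x)z^l/l!$. Taking $x=u/2$ and $z=i\sqrt\lambda$ gives
\[
\E\frac{H_{2Y}(u/2)}{H_{2Y}(0)}=\cos(u\sqrt\lambda).
\]
Cram\'er's inequality $|H_l(x)|\le1.09\sqrt{2^ll!}\,e^{x^2/2}$ (Abramowitz and Stegun 1964, 22.14.17), with $|H_{2j}(0)|=(2j)!/j!$, bounds this ratio by $C(1+Y)^{1/4}e^{u^2/8}$.

Define $\tilde g(Y)$ from \eqref{fourier} by replacing the cosine with this ratio, replacing $\lambda$ with $Y$ in the linear term, and subtracting $E(\beta)$. Its bias is bounded by \eqref{bias}. Its variance is at most $C\lambda+C\Omega^2n^{6\delta}e^{\Omega^2/4}\sqrt{1+\lambda}\le Cn^{7\delta}\lambda$.
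\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $\rho$. Use a $\Poi(n/2)$ number of the observations, and return $0$ if that number exceeds $n$. Since $d_\cF\le4$, this event adds at most $Ce^{-cn}$ to the error. Add an independent $\Poi(1)$ variable to the count of each $i\ge1$. We may thus work with independent $Y_i\sim\Poi(\lambda_i)$, where $\lambda_i=1+n\nu_i/2$. Put $\beta_i=1+n\rho_i/2$ and $y=\lambda-\beta$. Then $\sum_i(\lambda_i+\beta_i)\le3n$ and $d_\cF(\rho,\nu)=2\|y\|_\Psi/n$.

The function $A(s)=\sum_is\Psi(y_i/s)$ is nonincreasing. The number $s^*=\|y\|_\Psi/k\le2n^\delta$ satisfies $A(s^*)=ks^*$, with $A\equiv0$ if $y=0$. Let $D=C_1\sqrt{kn/\log n}$ for a large absolute constant $C_1$. Consider the grid of positive multiples of $2D/k$, ending with the first one that is at least $2n^\delta$. For large $n$ it lies in $[1,3n^\delta]$ and has at most $3n^\delta$ points.

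For $s$ in the grid, define $\hat A(s)$ by estimating $A(s)$ term by term. Use Lemma \ref{coordinate} if $\beta_i\le n^{2\delta}$, and use $s\Psi((Y_i-\beta_i)/s)$ otherwise. By the Cauchy--Schwarz inequality, the terms of the first kind have total bias at most $D\sqrt{A(s)/(ks)}$. Their sum has variance at most $Cn^{1+7\delta}$. There are at most $3n^{1-2\delta}$ terms of the second kind. Their total error is at most $2\sum|Y_i-\lambda_i|$ for all $s$, and this has mean at most $6n^{1-\delta}$. So there is a random variable $\Xi\ge0$ such that, on the whole grid,
\[
|\hat A(s)-A(s)|\le D\sqrt{A(s)/(ks)}+\Xi,\qquad\E\Xi\le Cn^{\delta+(1+7\delta)/2}+6n^{1-\delta}\le D .
\]

Let $\hat s$ be the smallest grid point with $\hat A(s)\le ks$, or the last grid point if there is none. Every grid point with $ks\ge ks^*+D+\Xi$ satisfies this inequality. Hence $k\hat s\le ks^*+3D+\Xi$.

If $\hat s<s^*$, then $\hat s$ is not the last grid point, so $\hat A(\hat s)\le k\hat s$. Write $A(\hat s)=a^2k\hat s$ with $a\ge1$. Using $a\le a^2$ and $D\le k\hat s/2$, we get
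\[
(a^2-1)k\hat s\le Da+\Xi\le D+\tfrac12(a^2-1)k\hat s+\Xi .
\]
Hence $ks^*-k\hat s\le A(\hat s)-k\hat s\le2D+2\Xi$.

It follows that $\E|k\hat s-\|y\|_\Psi|\le5D$. So $M_n^1(\cF)\le C\sqrt{k/(n\log n)}$, and \eqref{Rlarge} completes the proof.
\end{proof}

\section{Optimality of the existing error bounds}\label{exten}

\subsection{Lower bound for the general objective function}

For a general $\phi$, the discriminators have different population scores in \eqref{obj}, and those with low scores do not influence the supremum. We therefore allow a subclass. Assume $|\phi(f)|\le B_\phi$ and $|\phi(1-f)|\le B_\phi$ for all $f\in\cF$. Put $\cF_\phi=\{\phi(f)-\phi(f(x_0)):f\in\cF\}$.

\begin{corollary}\label{general}
For every such $\phi$, every generator distribution $\rho$ and every $n$, there is a finite $\cF'\subset\cF$ with
\[
\inf_{\hat V}\sup_\nu\E\big|\hat V-d_{\cF',\phi}(\rho,\nu)\big|\ge cR_n(\cF_\phi)-CB_\phi\sqrt{\frac{\log(en)}n}.
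\]
\end{corollary}

\begin{proof}
Let $S$ and $\Gamma$ refer to $\cF_\phi$. Let $N=2^Jn$ for a large absolute $J$. We may assume that $\Gamma_N$ exceeds a large multiple of $B_\phi\sqrt{\log(eN)}$, since otherwise the claim is trivial by Lemma \ref{basic}(i). Choose $x_1,\dots,x_N$ and a finite $\cF_0\subset\cF$ such that the vectors $t_f=(\phi(f(x_i))-\phi(f(x_0)))_{i\le N}$ satisfy $\E\max_{f\in\cF_0}|\langle t_f,\sigma\rangle|\ge S(N)/2$. With $\nu_\sigma$ as in \eqref{nusigma},
\[
\int\phi(1-f)\,d\rho+\int\phi(f)\,d\nu_\sigma=a_f+\frac{\langle t_f,\sigma\rangle}{2N},\qquad|a_f|\le2B_\phi .
\]
Split $\cF_0$ into at most $N$ groups, in each of which the $a_f$ are within $2B_\phi/N$ of a common value. Apply the bounded differences inequality to the at most $2N$ variables $\max_{f\in\rm group}\langle\pm t_f,\sigma\rangle$. It shows that some group has
\[
b:=\E\max_{f\in\rm group}\langle t_f,\sigma\rangle\ge S(N)/2-CB_\phi\sqrt{N\log(eN)}\ge S(N)/4 .
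\]
Let $a$ be its common value. Let $T$ consist of the $t_f$ in this group if $a\ge0$, and of the $-t_f$ otherwise. Since $W(T)\le CS(N)$, Lemma \ref{hide} applies with $B=2B_\phi$. Let $\cF'$ be the part of the group corresponding to $T'$. Up to an error $2B_\phi/N$, the quantity $d_{\cF',\phi}(\rho,\nu_\sigma)+2\phi(1/2)$ is at least $|a|+b/(4N)$ on the event in (b), and at most $|a|+b/(20N)$ on the event in (c). Parts (iv) and (i) of Lemma \ref{basic} finish the proof.
\end{proof}

\begin{remark}
Hasan and Sang (2023) control the contribution of the observations to \eqref{err} by the empirical process over $\phi(\cF)$. Its expected supremum is at most $2R_n(\cF_\phi)$. By Corollary \ref{general}, no distribution-free bound that is inherited by subclasses can be of smaller order, for any estimator, once $R_n(\cF_\phi)$ exceeds a large multiple of $B_\phi\sqrt{\log(en)/n}$.
\end{remark}

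\subsection{Lower bounds for the neural network distance}

\begin{corollary}\label{two}
Suppose that both $\rho$ and $\nu$ are unknown and are observed through independent samples of sizes $m$ and $n$. The minimax error in estimating $d_\cF(\rho,\nu)$ lies between
\[
c\Big(\frac{R_m}{\log^{3/2}(em)}+\frac{R_n}{\log^{3/2}(en)}\Big)\qquad\text{and}\qquad2R_m+2R_n .
\]
\end{corollary}

\begin{proof}
Revealing one of the two distributions can only help, so \eqref{three} applies to each sample. The empirical distance gives the upper bound.
\end{proof}

\begin{remark}
Ji and Liang (2018) bound this error above through Rademacher complexities, and below by a multiple of $m^{-1/2}+n^{-1/2}$, for two kinds of norm constraints. Corollary \ref{two} shows that the Rademacher bound is sharp up to logarithms for every architecture, activation and constraint that gives a bounded class. One does not need to know the value of the complexity.
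\end{remark}

\begin{corollary}\label{vc}
Fix a network architecture with unrestricted weights and an affine output unit. Let $2\le v<\infty$ be the VC dimension of the sets $\{f>0\}$, and let $\cF$ consist of the outputs clipped to $[0,1]$. For $n\ge v$,
\[
c\sqrt{v/n}\le M_n^*(\cF)\le C\sqrt{v/n},\qquad M_n^1(\cF)\ge c\sqrt{v/(n\log v)} .
\]
\end{corollary}

\begin{proof}
A clipped output equals $\int_0^11\{f>s\}ds$, so the standard bound for VC classes gives $R_n\le C\sqrt{v/n}$. Take $x_0$ in a shattered set of size $v$, and put $k=v-1$. Rescaling the output layer realizes every $\{0,1\}$ pattern on that set, so $R_k\ge1/2$. Lemma \ref{basic}(i) gives $R_n\ge c\sqrt{v/n}$, and Theorem \ref{T1} gives the first claim. For the second, use \eqref{master} with $R_\ell\le1$ and $\ell$ a small fixed fraction of $k$. For bounded $k$, use Lemma \ref{basic}(iii).
\end{proof}

\begin{remark}
ReLU networks with $W$ weights and $L$ layers have $v\le CWL\log W$. For $W\ge CL\ge C^2$, some have $v\ge cWL\log(W/L)$ (Bartlett, Harvey, Liaw and Mehrabian 2019). For total variation on $v$ points, the rate $\sqrt{v/(n\log v)}$ is known and is sharp when $\log n$ is of order $\log v$ (Jiao et al.\ 2018).
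\end{remark}

\begin{corollary}\label{poly}
Suppose that $c_1k^{-a}\le R_k(\cF)\le c_2k^{-a}$ for all $k$, where $c_1>0$ and $0\le a<1/2$. Then $M_n^1(\cF)\ge c_3(n\log n)^{-a}$ for all large $n$, with $c_3>0$ depending only on $a,c_1,c_2$.
\end{corollary}

\begin{proof}
In \eqref{master} take $k=\lfloor n\log n\rfloor$ and $\ell=\lceil k/A\rceil$. For a large constant $A=A(a,c_1,c_2)$, the first term on the right is at most half of the left side.
\end{proof}

\begin{remark}
The $1$-Lipschitz functions on $[0,1]^d$, $d\ge3$, have $a=1/d$. In this case Corollary \ref{poly} recovers the Wasserstein lower bound of Niles-Weed and Rigollet (2022), using nothing about the class except its complexity. The results of Liang (2019) also restrict the smoothness of the densities, which we do not consider.
\end{remark}

\section{Conclusion}\label{conc}

For every bounded discriminator class, the empirical optimal value of the neural network distance is minimax up to an absolute constant, in the worst case over generator models and targets. In this sense the uniform convergence step in the error analysis of GANs loses nothing. With a single generator the empirical value can be improved, and the largest possible improvement is of exact order $(\log n)^{3/2}$.

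Three questions remain. Our hard generator models are chosen for the discriminator class, and the minimax error for a prescribed generator architecture is not determined here. For a strictly concave measuring function, one would like a characterization that does not pass to a subclass. Finally, it is open whether the same comparisons hold when the target is known to have a smooth density.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abramowitz, M. and Stegun, I. A. (1964). \emph{Handbook of Mathematical Functions}. National Bureau of Standards.
\item Arjovsky, M., Chintala, S. and Bottou, L. (2017). Wasserstein generative adversarial networks. \emph{ICML}.
\item Arora, S., Ge, R., Liang, Y., Ma, T. and Zhang, Y. (2017). Generalization and equilibrium in generative adversarial nets (GANs). \emph{ICML}.
\item Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20.
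\item Birrell, J. (2024). Statistical error bounds for GANs with nonlinear objective functionals. arXiv:2406.16834.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\item Goodfellow, I. et al.\ (2014). Generative adversarial nets. \emph{NeurIPS}.
\item Hasan, M. and Sang, H. (2023). Error analysis of generative adversarial network. arXiv preprint.
\item Ji, K. and Liang, Y. (2018). Minimax estimation of neural net distance. \emph{NeurIPS}.
\item Ji, K., Zhou, Y. and Liang, Y. (2021). Understanding estimation and generalization error of generative adversarial networks. \emph{IEEE Trans. Inform. Theory} 67.
\item Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory} 64.
\item Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57.
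\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\item Liang, T. (2019). Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730.
\item Nemirovski, A. (2000). \emph{Topics in Non-Parametric Statistics}. Lecture Notes in Math. 1738, Springer.
\item Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
\item Tolstikhin, I., Sriperumbudur, B. K. and Sch\"olkopf, B. (2016). Minimax estimation of maximum mean discrepancy with radial kernels. \emph{NeurIPS}.
\item Valiant, G. and Valiant, P. (2011). The power of linear estimators. \emph{FOCS}.
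\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62.
\item Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.
\item Zhang, P., Liu, Q., Zhou, D., Xu, T. and He, X. (2018). On the discrimination-generalization tradeoff in GANs. \emph{ICLR}.
\end{list}}

\end{document}
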